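# Deconvolution for the Distance to a Measure: Minimax Rates for Geometric Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** To recover a shape from noisy data, [1] deconvolve the sampling measure μ in the Wasserstein metric and then compute the distance function to the estimated measure. Only this function is used afterwards, so we ask how well it can be estimated in its own right. For Laplace-type errors of total order β, we show that the minimax rate in uniform norm over all measures on a ball is $n^{-1/\max(4,\,2\beta-1)}$. For β > 3/2 this is polynomially faster than the known rates of Wasserstein deconvolution. The rate depends on the dimension only through β, and it has no logarithmic factor, except possibly at β = 5/2. We also obtain exact rates for measures of low dimension, and these distinguish errors with independent coordinates from radial errors of the same order. All these rates are optimal for the persistence diagram as well.

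**Key-words:** Deconvolution, distance to a measure, minimax rates, persistence diagram, geometric inference

## 1 Introduction

The sublevel sets of a distance function carry the topology of a shape, but a single outlier can ruin the distance to a point cloud. The remedy proposed by [3] is to work with measures. Fix a mass $m\in(0,1)$. The distance to a probability measure μ on $\mathbb R^d$ is the function $d_\mu\ge0$ given by

$$d_\mu^2(x)=\frac1m\int_0^m\delta_{\mu,s}^2(x)\,ds,\qquad \delta_{\mu,s}(x)=\inf\{r>0:\mu(B(x,r))>s\}.$$

It satisfies $\|d_\mu-d_\nu\|_\infty\le m^{-1/2}W_2(\mu,\nu)$, and the reconstruction theorems of [3] apply to any such function that is uniformly close to the distance to the shape. Likewise, let $\mathrm{Dgm}(d_\mu)$ be the persistence diagram of the sublevel sets, in all degrees, and let $d_b$ be the bottleneck distance. Then $d_b(\mathrm{Dgm}(d_\mu),\mathrm{Dgm}(d_\nu))\le\|d_\mu-d_\nu\|_\infty$, see [4].

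For observations corrupted by additive noise, [1] estimate $d_\mu$ through the $W_2$ bound. With convolutions of Laplace errors of total order β, they obtain the rate $n^{-1/(2\beta+d+4)}$. Wasserstein deconvolution has since been studied for its own sake. Supersmooth errors are treated by [9], and ordinary smooth errors in dimension one by [8]. For independent, identically distributed error coordinates, [16] state the rate $n^{-1/(2\beta+1)}$, up to logarithms, for the weaker metric $W_1$, with a lower bound of that order. For the support itself, [10] and [2] obtain logarithmic rates under Gaussian and unknown noise respectively.

On the other hand, [5] and [6] analyse $d_\mu$ directly when there is no noise, and [6] observe that the Wasserstein bound is then wasteful. They use the empirical quantiles of the distances from $x$ to the sample, which are not available under noise. Quantiles and linear functionals of a deconvolved density are studied by [12] and [14], and [11] use a family of linear functionals to recover a convex boundary. To our knowledge, the minimax rate for $d_\mu$ in the convolution model has not been considered. We determine it here.

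One observes $Y_i=X_i+\varepsilon_i$, $1\le i\le n$, where all the variables $X_i,\varepsilon_i$ are independent and $X_i$ has law μ. The error has the law of $A\eta$, where $A$ is a known $d\times q$ matrix of rank $q\ge1$, and the characteristic function of η is of one of two types:

- **(I)** $\prod_{i=1}^q(1+t_i^2)^{-\beta_i/2}$ with all $\beta_i>1$, and we put $\beta=\sum_i\beta_i$;
- **(R)** $(1+|t|^2)^{-\beta/2}$ with $\beta>q$.

Type (I) contains the Laplace examples of [1], including noise in a single direction. Let $\mathcal P_\infty$ be the set of all probability measures on the closed unit ball. For $0<k<\infty$ and a fixed $a>0$, let $\mathcal P_k$ be the set of $\mu\in\mathcal P_\infty$ such that

$$\mu(B(x,r))\ge ar^k\qquad\text{for all }x\in\operatorname{supp}\mu,\ 0<r\le1.$$

These are the measures of dimension at most $k$ that appear in the reconstruction theorem used by [1]. Define θ in the following three cases:

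$$\begin{array}{lll}
\text{(a)}& q-1\le k\le\infty,\ \text{either type}:&\theta=2\beta-1;\\[2pt]
\text{(b)}& k<q-1,\ \text{type (I)},\ k\le2\min_i\beta_i-1:&\theta=2\beta-q+k;\\[2pt]
\text{(c)}& k<q-1,\ \text{type (R)}:&\theta=2\beta-q+k+\dfrac{k(q-1-k)}{2\beta+k-1}.
\end{array}$$

**Theorem 1.** *In each of these cases, let $r_n=n^{-1/\max(4,\theta)}$. The following holds for large $n$, with positive constants $c,C$ depending only on $d,k,a,m$ and the error law.*

1. *If $\theta\ne4$, there is an estimator $\hat\mu_n$ with values in $\mathcal P_\infty$ such that*
$$\sup_{\mu\in\mathcal P_k}\mathbb E\sup_{x\in\mathbb R^d}|d_{\hat\mu_n}(x)-d_\mu(x)|\le Cr_n .$$
*If $\theta=4$, this holds with an additional factor $(\log n)^C$.*

2. *Assume that $k=\infty$ or that $a$ is small enough. Then all estimators $\hat d$ and $\hat D$ satisfy*
$$\sup_{\mu\in\mathcal P_k}\mathbb E\|\hat d-d_\mu\|_\infty\ge cr_n,\qquad \sup_{\mu\in\mathcal P_k}\mathbb E\,d_b(\hat D,\mathrm{Dgm}(d_\mu))\ge cr_n .$$

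The gain over the Wasserstein approach comes from the fact that $d_\mu(x)$ is sensitive to the fine structure of μ only near one sphere centered at $x$. A union bound over spheres would cost a logarithm, as is usual in uniform norm. We avoid it by using the positivity of μ: after a few thin shells have been removed, every thin shell has little mass, and the shells to remove can be found from coarse scales to fine ones.

The exponent in (c) involves two scales, because the support can only be located at a scale much coarser than $n^{-1/\theta}$. In (b), projections of the data locate it well enough to remove this effect.

Section 2 constructs the estimator, proves the upper bounds and gives examples. Section 3 proves the lower bounds. Elementary estimates on the error density are collected in the appendix.

## 2 Deconvolution for the distance to a measure

Throughout, $n$ is large, and the constants $c,C$ may change from line to line. We write $\star$ for convolution and $f^*$ for the Fourier transform of $f$.

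### 2.1 The convolution model

After a rotation, the range of $A$ is $\mathbb R^q\times\{0\}$, which we identify with $\mathbb R^q$. Points of $\mathbb R^d$ are written $y=(u,z)$ with $u\in\mathbb R^q$. Let $A_1,\dots,A_q$ be the columns of $A$, and let $g$ be the density of the error on $\mathbb R^q$. The next lemma is proved in the appendix.

**Lemma 1.** *The density $g$ is bounded and symmetric, and $g(u+v)\le Cg(u)$ for $|v|\le1$. For $K\in C_c^\infty(\mathbb R^q)$ and $0<h\le1$, there is a function $\tilde K_h$ such that*
$$\tilde K_h\star g=h^{-q}K(\cdot/h),\qquad\|\tilde K_h\|_1\le C_Kh^{-\beta}.\tag{1}$$

Let λ be the product of the Lebesgue measure in $u$ and the $z$-marginal of μ. The law of $Y_1$ is at most $\|g\|_\infty\lambda$, and so is every translate of this law in the variable $u$. Although λ is unknown, $\lambda(U)$ is at most the largest volume of a section $\{u:(u,z)\in U\}$.

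For $p=(x,t)$ with $x=(x',x'')\in\mathbb R^d$ and $t\ge0$, define the *shell*

$$S_r(p)=\Big\{(u,z):\ \Big||u-x'|-\sqrt{(t-|z-x''|^2)_+}\Big|\le r\Big\}.$$

For a list $\mathcal L$ of parameters, $S_r(\mathcal L)$ is the union of the corresponding shells. A translation by a vector of $\mathbb R^q$ of length at most $h$ sends $S_r(p)$ into $S_{r+h}(p)$. A sphere of $\mathbb R^q$ meets a ball of radius $w$ in an area at most $Cw^{q-1}$, so

$$\lambda(S_r(p)\cap B(y,w))\le Crw^{q-1}\qquad(r,w>0).\tag{2}$$

All suprema over $p$ are taken over rational parameters. Approximate optimizers are always the first suitable elements of a fixed countable set, so they are measurable.

### 2.2 Deconvolution estimators

We use a classical infinite convolution as our kernel. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent and uniform on the unit ball of $\mathbb R^q$, and let $\xi=\sum_{i\ge1}2^{-i}\zeta_i$. Then $|\xi|\le1$, and $2\xi$ has the law of $\xi+\zeta$. With $s_K=\mathbb E|\xi|^2$, we have $\mathbb E|\zeta|^2=3s_K\le1$. The density $K$ of ξ is $C^\infty$, since $K^*$ decays faster than any power.

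Let $X\sim\mu$ and ξ be independent of each other and of the sample. For bounded $f$ and a subsample of size $n'$, put

$$I_h(f)=\mathbb Ef(X+h\xi),\qquad T_hf(y)=\int_{\mathbb R^q} f(y+v)\tilde K_h(v)\,dv,\qquad \hat I_h(f)=\frac1{n'}\sum_iT_hf(Y_i).$$

By (1), $\hat I_h(f)$ is an unbiased estimator of $I_h(f)$.

We say that a countable class $\mathcal F$ of functions with values in $[-1,1]$ has *complexity* $D\ge1$ if, for every probability $Q$ and every $0<\tau\le1$, it is covered by $(e/\tau)^D$ balls of radius τ in $L^2(Q)$. Subfamilies of a fixed semialgebraic family have bounded complexity, because they are VC-subgraph classes ([17] and [19, Theorem 2.6.7]). Averaging over an auxiliary variable with a fixed law preserves the complexity, by Jensen's inequality.

**Lemma 2.** *Let $\mathcal F$ have complexity $D$, and let $v\ge1/n$ and $\Lambda\ge2$. Assume that $\lambda(U)\le\Lambda v$ and that $\int_Uf^2d\lambda\le v$ for all $f\in\mathcal F$. Then*
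$$\mathbb E\sup_{f\in\mathcal F}|(\hat I_h-I_h)(f\mathbf 1_U)|\le C\,\frac n{n'}\,D\log\Lambda\;h^{-\beta}\sqrt{v/n}.$$

**Proof of Lemma 2.** We use [7, Corollary 5.1] in the following form. Suppose that a class has an envelope $F\le B$, covering numbers at most $(e/\tau)^D$ at radius $\tau\|F\|_{L^2(Q)}$ for every $Q$, and second moments at most $\sigma^2$ under $P$. Then the expected supremum of $|P_{n'}-P|$ over the class is at most

$$C\big(\sigma\sqrt{DL/n'}+(B+\sigma)DL/n'\big),\qquad L=\log(e+e\|F\|_{L^2(P)}/\sigma).$$

Take $B=\|\tilde K_h\|_1$, and let $V$ have density $|\tilde K_h|/B$. For any bounded $f$,

$$|T_h(f\mathbf 1_U)(y)|^2\le B^2\,\mathbb E(f^2\mathbf 1_U)(y+V).\tag{3}$$

Hence $F(y)=B\,\mathbb P(y+V\in U)^{1/2}$ is an envelope. The covering condition follows by applying (3) to differences, and using the complexity of $\mathcal F$ for the measure $Q\star\mathrm{Law}(V)$ conditioned on $U$. The law of $Y_1+V$ is at most $\|g\|_\infty\lambda$. We may therefore take $\sigma^2=\|g\|_\infty B^2v$, and then $\|F\|_{L^2(P)}^2\le\Lambda\sigma^2$. We conclude with (1) and $1/n\le\sqrt{v/n}$. □

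### 2.3 A multiscale decomposition

Let $h_j=2^{-j}$, and choose $J$ with $r_n\le h_J<2r_n$. For $0\le j\le J$, define

$$\Phi^\mu_j(x,t)=\mathbb E\big(t+s_Kh_j^2-|X+h_j\xi-x|^2\big)_+ .$$

For a family $\Psi=(\Psi_j)_{j\le J}$ of functions of $(x,t)$, let

$$\|\Psi\|_J=\sup_{j,x,t}\frac{|\Psi_j(x,t)|}{1+\sqrt t/h_j}.$$

The following inequality replaces Wasserstein stability.

**Proposition 1.** *For $\mu,\nu\in\mathcal P_\infty$,*
$$\|d_\mu-d_\nu\|_\infty\le30\Big(h_J+\sqrt{\|\Phi^\mu-\Phi^\nu\|_J/m}\Big).$$

**Proof of Proposition 1.** Fix $x$, and write $d_\mu,d_\nu$ for the values at $x$. Let $\varrho=|X-x|$ and $r=\delta_{\mu,m}(x)$, so that $d_\mu\le r\le d_\mu+2$. The variational formula for an integrated quantile (see [15]) reads

$$d_\mu^2=\max_{t\ge0}\big\{t-m^{-1}\mathbb E(t-\varrho^2)_+\big\},$$

and the maximum is attained at $t=r^2$. For $h=h_j$ we have $\Phi_j^\mu(x,t)=\mathbb E(t-\varrho^2+Z)_+$, where $\mathbb E(Z\mid X)=0$ and $|Z|\le2h\varrho+h^2$. The same holds for ν, so Jensen's inequality gives

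$$t-\Phi^\nu_j(x,t)/m\le d_\nu^2.\tag{4}$$

Assume now that $h\le r/30$, and take $t=r^2-15rh\ge r^2/2$. We claim that

$$\mathbb E\big((t-\varrho^2+Z)_+\mid X\big)\le\frac t{r^2}(r^2-\varrho^2)_+ .$$

Note that $|Z|\le3rh$ when $\varrho\le r$. There are three cases.

- If $\varrho^2\le t-3rh$, the left side equals $t-\varrho^2$, which is at most the right side.
- If $|\varrho^2-t|<3rh$, the left side is at most $6rh$ and the right side is at least $6rh$.
- If $\varrho^2\ge t+3rh$, the left side vanishes. For $\varrho>r$ this follows from $\varrho^2-2h\varrho-h^2\ge r^2-3rh\ge t$.

The claim gives $t-\Phi^\mu_j(x,t)/m\ge(t/r^2)d_\mu^2$. Let $\epsilon=h_J+\sqrt{\|\Phi^\mu-\Phi^\nu\|_J/m}$. Together with (4), we obtain

$$d_\mu^2-d_\nu^2\le15\frac hr\,d_\mu^2+2\frac rh\,\epsilon^2.\tag{5}$$

The bound $d_\mu-d_\nu\le30\epsilon$ is trivial if $\epsilon>1$ or $d_\mu\le30\epsilon$. Otherwise $h_*=\epsilon r/d_\mu$ satisfies $h_J\le h_*\le\min(2,r/30)$, so some $h_j$ lies in $[h_*/2,h_*]$. With this choice, (5) gives $d_\mu^2-d_\nu^2\le19\epsilon d_\mu$, and hence $d_\mu-d_\nu\le19\epsilon$. Exchanging μ and ν ends the proof. □

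The term $s_Kh_j^2$ in the definition of $\Phi_j^\mu$ makes the increments in $j$ live on thin shells.

**Lemma 3.** *There are known functions $f_{j,p}$ with values in $[-1,1]$ such that, for $p=(x,t)$,*
$$\Phi_j^\mu(p)=(t+s_K-|x|^2)_+-7\sum_{i=0}^jh_i(\sqrt t+h_i)\,I_{h_i}(f_{i,p}).\tag{6}$$
*The function $f_{0,p}$ vanishes outside $B(0,2)$, and $f_{j,p}$ vanishes outside $S_{3h_j}(p)$ for $j\ge1$. Each class $\{f_{j,p}\}_p$ has complexity at most $C$.*

**Proof of Lemma 3.** The function $\phi=(t+s_K-|\cdot-x|^2)_+$ is $2(\sqrt t+1)$-Lipschitz. We take $f_{0,p}=(\phi(0)-\phi)\mathbf 1_{B(0,2)}/(7(\sqrt t+1))$.

For $j\ge1$ and $h=h_j$, we have $\Phi^\mu_{j-1}-\Phi^\mu_j=I_h(\psi)$, where $\psi(y)=\mathbb E[(\alpha+Z)_+-\alpha_+]$ and

$$\alpha=t+s_Kh^2-|y-x|^2,\qquad Z=3s_Kh^2-2h\langle u-x',\zeta\rangle-h^2|\zeta|^2 .$$

Put $\varrho=|u-x'|$ and $b=t-|z-x''|^2$. Then $\mathbb EZ=0$ and $|Z|\le2h\varrho+h^2$. So $\psi(y)\ne0$ forces $|\alpha|<2h\varrho+h^2$, and therefore

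$$|b_+-\varrho^2|\le|b-\varrho^2|<2h\varrho+2h^2 .$$

With $\epsilon=|\sqrt{b_+}-\varrho|$, the left side is at least $\epsilon\max(\epsilon,\varrho)\ge\epsilon(2\varrho+\epsilon)/3$. Hence $\epsilon\le3h$, that is, $y\in S_{3h}(p)$.

On this shell $\varrho\le\sqrt t+3h$, so $|Z|\le7h(\sqrt t+h)$. We take $f_{j,p}=\psi/(7h(\sqrt t+h))$. It is the average over ζ of

$$\mathbf 1_{S_{3h}(p)}(y)\,\frac{(\alpha+Z)_+-\alpha_+}{7h(\sqrt t+h)},$$

which is bounded by 1 and semialgebraic in $(y,\zeta,p,h)$. □

**The estimator.** Split the sample into three parts of nearly equal size. The first two are used below to construct sets $U_1,\dots,U_J$, and we put $U_0=B(0,2)$. Define $\hat\Phi$ by replacing $I_{h_i}(f_{i,p})$ in (6) with $\hat I_{h_i}(f_{i,p}\mathbf 1_{U_i})$, computed on the third part. Let $\hat\mu_n$ minimize $\|\hat\Phi-\Phi^\nu\|_J$, up to $1/n$, over a countable $W_1$-dense subset of $\mathcal P_\infty$.

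Put

$$E_j=\sup_p\big|\hat I_{h_j}(f_{j,p}\mathbf 1_{U_j})-I_{h_j}(f_{j,p})\big|.$$

By (6), $\|\hat\Phi-\Phi^\mu\|_J\le7\sum_jh_j^2E_j$. The integrand defining $\Phi_j^\mu$ is $2(\sqrt t+h_j)$-Lipschitz, so $\|\Phi^\nu-\Phi^\mu\|_J\le2W_1(\nu,\mu)$. It follows that $\|\Phi^{\hat\mu_n}-\Phi^\mu\|_J\le14\sum_jh_j^2E_j+1/n$. Lemma 2 gives $\mathbb EE_0\le Cn^{-1/2}\le Cr_n^2$. By Proposition 1,

$$\mathbb E\|d_{\hat\mu_n}-d_\mu\|_\infty\le Cr_n+C\Big(\sum_{j=1}^Jh_j^2\,\mathbb EE_j\Big)^{1/2}.\tag{7}$$

### 2.4 Localization of the support

Let

$$\sigma_j=(nh_j^\theta)^{-1/2}\le1,\qquad \ell_j=1+\min\big(j,\log(1/\sigma_j)\big).$$

Since $\theta>q$, we have $h_j^q\ge1/n$ for $j\le J$.

**Proposition 2.** *For $1\le j\le J$, the first part of the sample provides a set $W_j\subset B(0,2)$ and a number $v_j\ge h_j^q$ such that*
$$\lambda(W_j\cap S_r(p))\le v_j\,r/h_j\qquad\text{for all }r>0\text{ and all }p.\tag{8}$$
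*Let $b_j$ be the probability, given the sample, that $X+h_j\xi\notin W_j$. Uniformly over $\mathcal P_k$,*
$$\mathbb Eb_j\le C\sigma_j,\qquad\mathbb E\big(h_j^{-\beta}\sqrt{v_j/n}\big)\le C\ell_j^q\sigma_j.\tag{9}$$

**Proof of Proposition 2.** In case (a), take $W_j=B(0,2)$ and $v_j=Ch_j$, and use (2).

In the other cases, put $\gamma=q-1-k$. Let $H=n^{-1/\theta}$ in case (b), and $H=n^{-1/(2\beta-q+2k)}$ in case (c). For each dyadic $w\in[H,1]$, we first construct a random set $W$ and a number $N\ge1$ such that

$$\mathbb EN\le C,\qquad\lambda(W\cap S_r(p))\le Nrw^\gamma,\qquad\mathbb P(X+h\xi\notin W)\le Ce^{-cw/H}\quad(h\le w).\tag{10}$$

*Case (c).* Consider the dyadic cubes of side at most 1 that meet the unit ball. For a cube $Q$ of side $s\ge H$, let $Q^+$ be its closed $2s$-neighborhood. Call $Q$ *near* if its distance to the support is at most $3s$. Say that $Q$ *passes* if $\hat I_s(\mathbf 1_{Q^+})\ge as^k/2$.

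The mean of this statistic is at least $as^k$ if $Q$ meets the support, and is zero if $Q$ is not near. By (3), its summands are bounded by $Cs^{-\beta}$ and have variance at most $Cs^{q-2\beta}$. Since $s^{k-\beta}\le s^{q-2\beta}$, Bernstein's inequality bounds the probability of a wrong decision in either situation by

$$2\exp(-cns^{2\beta-q+2k})\le2e^{-cs/H}.$$

Keep a cube of side $w$ if it passes and all its ancestors pass. Let $W$ be the union of the sets $Q^+$ over the kept cubes. A cube meeting the support is lost with probability at most $\sum_{i\ge0}2e^{-c2^iw/H}$. This gives the last bound in (10).

There are at most $Cs^{-k}$ near cubes of side $s$, and every cube of side 1 is near. Classify the cubes of side $w$ by the side $2^iw$ of the smallest near cube containing them. If $i\ge1$, such a cube is kept only if a cube of side $2^{i-1}w$ passes without being near. The expected number of kept cubes is thus at most

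$$C\sum_{i\ge0}(2^iw)^{-k}\,2^{id}\,e^{-c2^i}\le Cw^{-k}.$$

Applying (2) to each kept cube gives the rest of (10).

*Case (b).* Let $P_i$ be the orthogonal projection onto $A_i^\perp$. The projected observations follow a model of type (I) with $q-1$ noisy directions and order $\beta-\beta_i$. The projected measure still satisfies the condition defining $\mathcal P_k$. The assumption $k\le2\beta_i-1$ means that

$$2(\beta-\beta_i)-(q-1)+2k\le\theta.$$

So the preceding construction, which did not use the type of the error, applies to the projected data for all $w\ge H$. It gives sets $W^{(i)}\subset A_i^\perp$ whose sections have $(q-1)$-dimensional volume at most $N_iw^\gamma$, with $\mathbb EN_i\le C$. We take $W=\bigcap_iP_i^{-1}W^{(i)}$, which satisfies the last bound in (10).

The $q$ cones $\{u:|\langle u-x',A_i\rangle|\ge c|u-x'|\}$ cover $\mathbb R^q$. A line parallel to $A_i$ meets the $i$-th cone in at most two half-lines, and on each of them $|u-x'|$ is monotone with speed at least $c$. The line therefore meets the part of $S_r(p)$ lying in this cone in a length at most $Cr$. By Fubini's theorem, $\lambda(W\cap S_r(p))\le Cr\sum_iN_iw^\gamma$. This proves (10).

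*Choice of the scale.* Let $w$ be the smallest dyadic number that is at least $\max\{h_j,\,C_1H(1+\log(1/\sigma_j))\}$. Put $W_j=W\cap B(0,2)$ and $v_j=Nh_jw^\gamma\ge h_j^q$. Then (8) holds, and $\mathbb Eb_j\le C\sigma_j$ if $C_1$ is large enough.

We have $w\le C\ell_j\max(h_j,H)$. Indeed, $w=h_j$ if $h_j\ge\sqrt H$, and otherwise $\log(1/\sigma_j)\le\log n\le Cj$. To obtain (9), it remains to check that

$$h^{1-2\beta}\max(h,H)^\gamma\le h^{-\theta}\qquad\text{for }n^{-1/\theta}\le h\le1 .$$

In case (b) this is an equality. In case (c), the definition of θ can be rewritten as

$$\theta=\frac{(2\beta-1)(2\beta-q+2k)}{2\beta+k-1},\qquad\text{that is,}\qquad n^{-1/\theta}=H^{1+k/(2\beta-1)}.\tag{11}$$

Equality thus holds at both endpoints, and the logarithm of the left side is convex in $\log h$. □

**Proof of Theorem 1, part 1, for $\theta\le4$.** Take $U_j=W_j$. Restricting $f_{j,p}$ to $W_j$ changes $I_{h_j}(f_{j,p})$ by at most $b_j$. Given the first part of the sample, Lemma 2 applies with $v=3v_j$ and $\Lambda=Ch_j^{-q}$. By (9), $\mathbb EE_j\le C(1+j)^{q+1}\sigma_j$. The sum in (7) is therefore at most

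$$Cn^{-1/2}\sum_{j\le J}(1+j)^{q+1}h_j^{2-\theta/2}.$$

This is $O(n^{-1/2})$ if $\theta<4$, and $O(n^{-1/2}(\log n)^{q+2})$ if $\theta=4$. □

### 2.5 Localization of the heavy shells

Assume now that $\theta>4$. The finest scales dominate in (7), and the preceding choice of $U_j$ would leave a power of $\log n$. We shall make $U_j$ not much larger than a single shell. Put $L_j=2^{J-j}$ and $M_j=\lceil L_j^{1/2}\rceil$. Then $\sigma_j\asymp L_j^{-\theta/2}$ and $\ell_j\le C(1+J-j)$.

**Proposition 3.** *The first two parts of the sample provide lists $\mathcal L_j$ of at most $M_j$ parameters, $0\le j\le J$, such that*
$$R_j=\sup_p\mu\big(S_{h_j}(p)\setminus S_{3h_j}(\mathcal L_j)\big)\qquad\text{satisfies}\qquad\mathbb ER_j\le CL_j^{-1/2}.$$

**Proof of Proposition 3.** Let $\mathcal L_0$ consist of $(0,0)$. Then $S_3(\mathcal L_0)=\{|u|\le3\}$ and $R_0=0$. Divide the second part of the sample into blocks indexed by $1\le j\le J$, where block $j$ has size at least $cn/(1+J-j)^2$.

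Suppose that $\mathcal L_{j-1}$ has been constructed. Put $h=h_j$ and

$$U=W_j\cap S_{7h}(\mathcal L_{j-1}),\qquad G(\mathcal L)=I_h(\mathbf 1_{U\cap S_{2h}(\mathcal L)}).$$

Estimate $G$ with $\hat I_h$ on block $j$. Let $\mathcal L_j$ maximize this estimate, up to $1/n$, over lists of length $M_j$. Let $e_j$ be the supremum of the estimation error over these lists.

Unions of $M_j$ shells have complexity at most $CM_j^2$, as one sees by approximating each shell within $\tau/M_j$. By (8), $\lambda(U)\le7M_{j-1}v_j$. Apply Lemma 2 conditionally on $U$ and $v_j$, with $v=7M_{j-1}v_j$ and $\Lambda=2$. Since $\theta>4$, we get

$$\mathbb Ee_j\le C(1+J-j)^{q+2}M_j^{5/2}\sigma_j\le CL_j^{-1/2}.$$

Add any parameter $p$ to $\mathcal L_j$. The regions covered by exactly one of the $M_j+1$ shells are disjoint, so one shell can be removed at a loss of at most $1/M_j$ in $G$. The resulting list competes with $\mathcal L_j$. Hence

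$$G(\mathcal L_j\cup\{p\})-G(\mathcal L_j)\le1/M_j+2e_j+1/n.\tag{12}$$

If $X\in S_h(p)\setminus S_{3h}(\mathcal L_j)$, then $X+h\xi\in S_{2h}(p)\setminus S_{2h}(\mathcal L_j)$. The part of this event where $X+h\xi\in U$ is bounded by (12). On the remaining part, either $X+h\xi\notin W_j$, or $X\in S_{2h}(p)\setminus S_{6h}(\mathcal L_{j-1})$. Consequently

$$R_j\le R_{j-1}+b_j+1/M_j+2e_j+1/n .$$

So $\mathbb ER_j\le\mathbb ER_{j-1}+CL_j^{-1/2}$, and the result follows by summing a geometric series. □

**Proof of Theorem 1, part 1, for $\theta>4$.** At scale $h_j$ we use the list found at a coarser scale. Let

$$i=\max\{0,\ J-\lceil\theta(J-j)\rceil-2\},\qquad U_j=W_j\cap S_{4h_i}(\mathcal L_i).$$

Restricting $f_{j,p}$ to $U_j$ changes $I_{h_j}(f_{j,p})$ by at most $b_j+R_i$. This is clear if $i=0$. If $i>0$, then $4h_j\le h_i$, and

$$X+h_j\xi\in S_{3h_j}(p)\setminus S_{4h_i}(\mathcal L_i)\quad\Longrightarrow\quad X\in S_{h_i}(p)\setminus S_{3h_i}(\mathcal L_i).$$

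Moreover $R_0=0$, and $L_i\ge L_j^\theta$ when $i>0$. Hence $\mathbb E(b_j+R_i)\le C\sigma_j$.

By (8), Lemma 2 applies with $v=3v_j$ and $\Lambda=2M_ih_i/h_j$, and now $\log\Lambda\le C(1+J-j)$. It follows that $\mathbb EE_j\le C(1+J-j)^{q+1}\sigma_j$. Therefore

$$\sum_{j=1}^Jh_j^2\,\mathbb EE_j\le Ch_J^2\sum_{l\ge0}(1+l)^{q+1}2^{(2-\theta/2)l}\le Cr_n^2,$$

and (7) gives the result. □

### 2.6 Examples of rates of convergence

**Case 1: Laplace noise in one direction.** Here $q=1$, $\beta=2$ and $\theta=3$. The rate is $n^{-1/4}$ in every dimension, whereas [1] gives $n^{-1/(d+8)}$. The lower bound $n^{-1/4}$ of Section 3.2 also holds without noise, so this noise does not change the minimax rate at all.

**Case 2: Laplace noise on every coordinate.** Here $q=d\ge2$ and $\beta=2d$. The rate over $\mathcal P_\infty$ is $n^{-1/(4d-1)}$, whereas [1] gives $n^{-1/(5d+4)}$. In the planar setting of their experiments, these are $n^{-1/7}$ and $n^{-1/14}$. For $k\le\min(3,d-1)$, the rate over $\mathcal P_k$ is $n^{-1/(3d+k)}$. In particular, every $k$ is covered when $d\le4$.

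**Case 3: filaments in $\mathbb R^3$.** Take $q=3$, $\beta=6$ and $k=1$. Then $\theta=10$ for independent Laplace coordinates, and $\theta=10+1/12$ for the radial error of the same order. Without the assumption on the dimension, $\theta=11$ for both.

**Remark 1.** The upper bounds with the exponents (a) and (c) use only the boundedness of $g$ and (1), with $\beta>q$. They hold for any error with these properties.

**Remark 2.** For type (I) with $2\min_i\beta_i-1<k<q-1$, our proofs give the lower bound with exponent (b) and the upper bound with exponent (c). We do not determine the rate in this range, nor the logarithmic factor at $\theta=4$. The mass $m$ is fixed throughout, and we make no claim about computational cost.

## 3 Lower bounds

We use the standard reduction to testing [18, Chapter 2]. It suffices to find two priors on $\mathcal P_k$ with two properties. The laws of the sample must be at total variation distance at most $1/2$. Outside events of vanishing prior probability, the diagrams under the two priors must be at least $cr_n$ apart. By stability, the functions $d_\mu$ are then also at least $cr_n$ apart.

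### 3.1 Measures close to a sphere

We work with measures on $\mathbb R^q$. Let $\varsigma_r$ be the uniform measure on the $2q$ points $\pm re_i$, where $(e_i)$ is the canonical basis. We first show that, for suitable measures, $d_\mu(0)$ can be read from the diagram.

**Lemma 4.** *Fix $C_0$. Let μ and ν be symmetric probability measures on $\{1/2\le|u|\le1/2+C_0h\}$, both at least $(m/2)\varsigma_{1/2}$. For small $h$,*
$$d_b(\mathrm{Dgm}(d_\mu),\mathrm{Dgm}(d_\nu))\ge|d_\mu(0)-d_\nu(0)|-Ch^2 .$$

**Proof of Lemma 4.** Since $d_\mu^2(u,z)=d_\mu^2(u,0)+|z|^2$, the sublevel sets deformation retract onto their traces on $\mathbb R^q$, and we work there. Let $\bar\mu$ be the radial projection of μ onto the sphere of radius $1/2$. Then $\|d_\mu-d_{\bar\mu}\|_\infty\le C_0h$.

Recall from [3] that $md_\mu^2(x)$ is the minimum of $\int|x-y|^2\pi(dy)$ over positive measures $\pi\le\mu$ of mass $m$. Therefore

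$$d_{\bar\mu}^2(x)=\tfrac14+|x|^2-\varphi(x),$$

where φ is convex and positively homogeneous. Taking $\pi=m\bar\mu+c(\delta_y-\delta_{-y})$ with $y=\pm e_i/2$ shows that $\varphi(x)\ge c|x|$.

For $t\le1/2$, the set $\{d_{\bar\mu}<t\}$ avoids the origin. It meets the ray of direction $e$ in an interval which, if nonempty, contains $\varphi(e)e/2$. The set is thus homotopy equivalent to an open subset of the unit sphere. This subset is the whole sphere exactly when $t$ exceeds some $t_0\le1/2-c$. For $t>1/2$ the set is star-shaped.

A proper open subset of the sphere has no reduced homology in degree $q-1$. So $(t_0,1/2)$ is the only finite bar of $d_{\bar\mu}$ in that degree. By stability, $d_\mu$ has one finite bar of length at least $c$ in that degree, and its other finite bars in that degree have length $O(h)$.

Fix $\rho>0$ such that $d_{\bar\mu}(x)\le1/2-c|x|$ on $B(0,\rho)$. For $t>1/2-c\rho/2$, the sphere of radius ρ defines a reduced homology class of $\{d_\mu<t\}$. This class vanishes if and only if the set contains $B(0,\rho)$. Hence the long bar ends at $\max_{B(0,\rho)}d_\mu$.

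Since $d_\mu(0)\ge1/2$, this maximum is attained at a point with $|x|\le Ch$. The function $d_\mu^2-|\cdot|^2$ is concave and even, so $d_\mu^2(x)\le d_\mu^2(0)+|x|^2$. The long bar therefore ends at $d_\mu(0)+O(h^2)$. The same holds for ν. A matching that does not pair the two long bars costs at least $c$, which exceeds $|d_\mu(0)-d_\nu(0)|$ for small $h$. □

**The perturbation.** Fix an integer $M\ge\beta+1$, and put $b=2^{1-Mq}$. Let

$$\Delta=b\,(\delta_0-\delta_{hA_1})^{\star M}\star\cdots\star(\delta_0-\delta_{hA_q})^{\star M}=\pi_0-\pi_1,$$

where $\pi_0$ and $\pi_1$ are the positive and negative parts. They are probability measures, with $\pi_0(\{0\})=b$ and $\pi_1(\{0\})=0$.

Choose a cap Ω of the sphere of radius $1/2$ on which $\langle y,A_i\rangle\ge c$ for all $i$. Every nonzero atom α of Δ then satisfies $\langle y,\alpha\rangle\ge ch$ for $y\in\Omega$.

Let $\omega_h(u)=(1+\min(|u|,1)/h)^{-q-1}$. The next lemma is proved in the appendix.

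**Lemma 5.** *For both types of error, $|\Delta\star g|\le Ch^{\beta-q}\omega_h\,g$. For type (R), the same bound holds for every signed measure of total variation at most 2 on $B(0,C_0h)$ that annihilates the polynomials of degree less than $M$.*

For any $y,y'$, and for $h$-separated points $y_i$ of the unit ball, we also have

$$\sum_i\omega_h(\cdot-y_i)\le C,\qquad\int\omega_h(\cdot-y)\,g\le Ch^q,\qquad\int\omega_h(\cdot-y)\,\omega_h(\cdot-y')\,g\le Ch^q\omega_h(y-y').\tag{13}$$

The first two bounds follow from $\omega_h(u)\le(1+|u|/h)^{-q-1}+h^{q+1}$. For the third, note that the smaller of the two factors is at most $C\omega_h(y-y')$.

**The hypotheses.** Let $\tau=\min(m,1-m)/2$. For a probability measure ν on $\{1/2\le|u|\le1/2+C_0h\}$, put

$$\mu[\nu]=(m-\tau b/4)\,\varsigma_{1/2}+\tau\nu+(1-m-\tau+\tau b/4)\,\varsigma_{1/2+h}.$$

By Lemma 1, $\mu[\nu]\star g\ge c_1g$ for a constant $c_1>0$. Our hypotheses are the symmetrizations of such measures. Symmetrization amounts to multiplying the observations by independent random signs, so it suffices to bound the total variation distance before symmetrizing.

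Consider the two conditions

$$(\mathrm H_0)\quad\nu\big(B(0,\tfrac12+o(h))\big)\ge b/4,\qquad\qquad(\mathrm H_1)\quad\nu\big(B(0,\tfrac12+ch)\big)=0 .$$

Under $(\mathrm H_0)$ we have $d_{\mu[\nu]}(0)\le1/2+o(h)$. Under $(\mathrm H_1)$ we have $d_{\mu[\nu]}(0)\ge1/2+c'h$. Symmetrization does not change these values, so by Lemma 4 the diagrams are at least $c''h$ apart.

It remains to ensure membership in $\mathcal P_k$. Let $\kappa=\min(k,q-1)$. For small $s$, choose $N\asymp s^{-\kappa}$ points $y_i\in\Omega$ that are $s$-separated and form the image of a cubic grid of mesh $\asymp s$ under a bi-Lipschitz chart. If $q=1$, take one point. We call this an *$s$-configuration*.

For $r\le1$, each ball $B(y_i,r)$ contains at least $cNr^\kappa$ of these points. This is clear for $r\le s$. For $r\ge s$, the ball contains at least $c\min(N,(r/s)^{q-1})$ of them.

Suppose that $\nu=N^{-1}\sum_i\nu_i$, where the probability $\nu_i$ consists of atoms of mass at least $c$ within distance $Cs$ of $y_i$. Then the symmetrization of $\mu[\nu]$ gives mass at least $cr^\kappa\ge cr^k$ to every ball of radius $r\le1$ centered on its support. It belongs to $\mathcal P_k$ if $a$ is small enough.

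### 3.2 Two simple tests

**The bound $n^{-1/4}$.** Let υ be uniform on a fixed set of $\lceil2/m\rceil$ nonzero points of the unit ball. Let $\mu_s=(m-s)\delta_0+(1-m+s)\upsilon$, and compare $s=0$ with $s=cn^{-1/2}$. We have $\chi^2(\mu_s,\mu_0)=s^2/(m(1-m))$, and adding noise can only decrease this quantity.

The minimum of $d_{\mu_0}$ is zero. The atoms of $\mu_s$ are separated by a fixed distance and have mass at most $m-s$, so $\min d_{\mu_s}\ge c\sqrt s$. These minima are the birth times of the unique infinite bars. This gives the lower bound $cn^{-1/4}$.

**The bound $n^{-1/(2\beta-q+\kappa)}$.** Take an $h$-configuration, and let $\nu^{(s)}=N^{-1}\sum_i\delta_{y_i}\star\pi_s$ for $s=0,1$. Then $\nu^{(s)}$ satisfies $(\mathrm H_s)$. By Lemmas 1 and 5 and by (13), the $\chi^2$ divergence between the laws of one observation is at most

$$\frac{Ch^{2\beta-2q}}{N^2}\int\Big(\sum_i\omega_h(\cdot-y_i)\Big)^2g\ \le\ \frac{Ch^{2\beta-q}}N\ \le\ Ch^{2\beta-q+\kappa}.$$

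We take $h=cn^{-1/(2\beta-q+\kappa)}$ with $c$ small. This proves part 2 of Theorem 1 in cases (a) and (b).

### 3.3 Radial errors and hidden atoms

In case (c), the previous test is too easy because the locations of the perturbations are known. We now draw them at random inside larger cells, and use the second moment method for mixtures, as in [13]. Put

$$H=n^{-1/(2\beta-q+2k)},\qquad h=c_0H^{1+k/(2\beta-1)},$$

with $c_0$ small. By (11), $h=c_0n^{-1/\theta}$. Since $0<k<2\beta-1$, we have $H^2=o(h)$ and $h=o(H)$. Take an $H$-configuration, so that $N\asymp H^{-k}$ and $n/N^2\asymp H^{q-2\beta}$.

**The priors.** Start with the uniform measure on $M$ distinct points of $(-1,1)$. Move each point independently and uniformly within a small interval. Then adjust the weights to preserve the moments of orders $0,\dots,M-1$. The Vandermonde system is invertible, so the weights remain at least $1/(2M)$ if the intervals are small enough.

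Take the product of $q-1$ independent copies of this random measure. Scale it by $H$, and place it around $y_i$ in the tangent hyperplane to the sphere. Call the result $\rho_i$, and call $\rho_i^0$ its unperturbed version. The measure $\rho_i-\rho_i^0$ annihilates the polynomials of degree less than $M$. The position of each atom of $\rho_i$ has a density at most $CH^{1-q}$ on the hyperplane.

Under prior $s\in\{0,1\}$, let $\nu=N^{-1}\sum_i\nu_i$, where, independently over $i$,

$$\nu_i=\rho_i^0\star\pi_1\ \text{ with probability }\tfrac12,\qquad\nu_i=\rho_i\star\pi_s\ \text{ with probability }\tfrac12 .$$

The atoms of $\rho_i$ and $\rho_i^0$ have norm $1/2+O(H^2)=1/2+o(h)$. By the choice of Ω, the measure ν is supported in the required annulus, and $(\mathrm H_1)$ always holds under prior 1. Under prior 0, $(\mathrm H_0)$ holds as soon as the second option occurs for $N/4$ indices. This has probability tending to one.

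**Reduction to one cell.** Replace the sample by a Poisson process of intensity $2n\,\mu[\nu]\star g$. With probability tending to one, an $n$-sample can be extracted from it.

By (13), we can choose $w_i=c\,\omega_H(\cdot-y_i)g$ with $\sum_iw_i\le c_1g$. The process is then a superposition of conditionally independent Poisson processes. One of them has a fixed intensity, the same under both priors. The others have intensities

$$2n\Big(w_i+\frac\tau N(\nu_i-\rho_i^0\star\pi_1)\star g\Big),\qquad1\le i\le N,$$

which are positive by (14) below. Revealing the components can only increase the total variation distance, and they are independent under each prior.

Fix $i$, and put

$$f=\frac\tau N(\rho_i-\rho_i^0)\star\pi_1\star g,\qquad e=\frac\tau N\,\rho_i\star\Delta\star g .$$

The perturbation of $w_i$ is either zero, or $f+e$ under prior 0 and $f$ under prior 1. By Lemma 5, with α ranging over the atoms of $\rho_i$,

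$$|f|\le\frac CNH^{\beta-q}\omega_H(\cdot-y_i)\,g,\qquad|e|\le\frac CNh^{\beta-q}\sum_\alpha\omega_h(\cdot-\alpha)\,g.\tag{14}$$

Both are uniformly $o(w_i)$.

**The second moment.** Write $[f_1,f_2]=2n\int f_1f_2/w_i$, and let primes denote an independent copy. From (13) and (14),

$$|[f,f']|\le C,\qquad|[f,e']|+|[e,f']|\le C(h/H)^\beta.\tag{15}$$

We also have

$$\int\frac{\omega_h(u-\alpha)\,\omega_h(u-\alpha')}{\omega_H(u-y_i)}\,g(u)\,du\le Ch^q\omega_h(\alpha-\alpha').$$

Indeed, on $B(y_i,C'H)$ the denominator is bounded below and (13) applies. Outside this ball, with $C'$ large,

$$\omega_h(u-\alpha')/\omega_H(u-y_i)\le C(h/H)^{q+1}\le C\omega_h(\alpha-\alpha').$$

The density bound on the atoms gives $\mathbb E\,\omega_h(\alpha-\alpha')\le C(h/H)^{q-1}$. Consequently

$$|[e,e']|\le C(h/H)^{2\beta-q}\sum_{\alpha,\alpha'}\omega_h(\alpha-\alpha')\le C,\qquad\mathbb E|[e,e']|\le C(h/H)^{2\beta-1}.\tag{16}$$

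Let $P$ be the Poisson law of intensity $2nw_i$. The likelihood ratios of two perturbations $f_1,f_2$ with respect to $P$ have inner product $\exp[f_1,f_2]$ in $L^2(P)$. Let $Q_s$ be the law of component $i$ under prior $s$. Since $Q_1\ge P/2$,

$$\chi^2(Q_0,Q_1)\le\tfrac12\,\mathbb E\big(\exp[f+e,f'+e']-\exp[f+e,f']-\exp[f,f'+e']+\exp[f,f']\big).$$

With $x_1=[e,f']$, $x_2=[f,e']$ and $x_3=[e,e']$, the expression in parentheses equals

$$\exp[f,f']\,\big\{(\exp x_1-1)(\exp x_2-1)+\exp(x_1+x_2)(\exp x_3-1)\big\}.$$

All the exponents are bounded, so this is at most $C(|x_1x_2|+|x_3|)$. By (15) and (16),

$$\chi^2(Q_0,Q_1)\le C(h/H)^{2\beta-1}=Cc_0^{2\beta-1}H^k\le Cc_0^{2\beta-1}/N .$$

The $\chi^2$ divergence between the products of the $N$ components is therefore at most $\exp(Cc_0^{2\beta-1})-1$, which is small when $c_0$ is small. This gives the lower bound $cn^{-1/\theta}$. Together with the bound $cn^{-1/4}$, it completes the proof of Theorem 1. □

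## A Estimates on the error density

By a linear change of variables, we may take $A$ to be the identity of $\mathbb R^q$. For $\beta>q$, the density $G$ with $G^*(t)=(1+|t|^2)^{-\beta/2}$ is

$$G(u)=c|u|^\nu\mathsf K_\nu(|u|),\qquad\nu=(\beta-q)/2,$$

where $\mathsf K_\nu$ is the modified Bessel function of the second kind. Its usual asymptotics give $G(u)\asymp(1+|u|)^{\nu-1/2}e^{-|u|}$. Combined with the identity $(r^\nu\mathsf K_\nu)'=-r^\nu\mathsf K_{\nu-1}$, they also give

$$|\partial^\alpha G(u)|\le C\min(|u|,1)^{\beta-q-M}G(u)\qquad(|\alpha|=M>\beta-q,\ u\ne0).\tag{17}$$

A density of type (I) is a product of one-dimensional densities of this form.

**Proof of Lemma 1.** The first assertion follows from the two-sided bound on $G$. For the second, put $\tilde K_h=h^{-q}L(\cdot/h)$, where $L^*(t)=K^*(t)/g^*(t/h)$. For $\alpha\in\{0,1\}^q$,

$$\big|\partial_t^\alpha\big(1/g^*(t/h)\big)\big|\le Ch^{-\beta}(1+|t|)^\beta,$$

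because $\beta_i>1$ in type (I) and $\beta>q$ in type (R). As in [1], the Cauchy–Schwarz inequality and Plancherel's identity give

$$\|L\|_1\le C\Big\|L\prod_i(1+|u_i|)\Big\|_2\le C\sum_{\alpha\in\{0,1\}^q}\|\partial^\alpha L^*\|_2\le Ch^{-\beta}.\qquad\square$$

**Proof of Lemma 5.** Consider type (R) first. Let π be a signed measure as in the statement, with $C_0\ge1$. The measure Δ is one such. Since $|\pi^*(t)|\le C\min(1,|ht|^M)$, Fourier inversion gives $\|\pi\star G\|_\infty\le Ch^{\beta-q}$. For $|u|\ge2C_0h$, Taylor's formula and (17) give $|\pi\star G(u)|\le Ch^M\min(|u|,1)^{\beta-q-M}G(u)$. Together,

$$|\pi\star G(u)|\le Ch^{\beta-q}\big(1+\min(|u|,1)/h\big)^{-(M-\beta+q)}G(u),$$

and $M-\beta+q\ge q+1$.

For type (I), apply this last inequality in dimension one to each factor of $\Delta\star g$. The exponents satisfy $M-\beta_i+1\ge q+1$, and $\prod_i\omega_h(u_i)\le C\omega_h(u)$. □
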